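# Conduction delays limit decorrelation in balanced, strongly coupled networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory feedback is thought to cancel the correlations caused by shared input, so that even densely connected networks can be asynchronous. We ask how far this cancellation can go when signals need a time $d$ to travel between neurons. We consider stationary networks that obey Dale's law, have of order $K$ synapses of size $K^{-1/2}$ per neuron, and are balanced, meaning that their inputs are bounded in mean square. A fixed share of the synapses must have delays close to the minimum $d$. The connectivity is otherwise arbitrary, and the dynamics is not linearized.

For binary neurons and Hawkes processes with sigmoidal gain and time constant $\tau\ge d$, we prove that the least possible variance of the summed activity, per neuron, is of order $K^{-1/2}+K(d/\tau)^3$. It can therefore stay bounded if and only if $d/\tau=O(K^{-1/3})$. For fixed delay and unsaturated rates, we prove a lower bound of order $K$ for general monotone gains, including the hard threshold and the rectifier, and for noisy leaky integrate-and-fire neurons with a common delay. In dense networks of all these types the mean covariance stays positive as the network grows, in every frequency band.

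**Keywords:** correlations, asynchronous state, conduction delay, binary neuron, Hawkes process, leaky integrate-and-fire model

## 1. Introduction

Nearby cortical neurons share many of their afferents. The resulting covariances were long expected to limit what can be gained by averaging over a population (Zohary et al., 1994; Shadlen and Newsome, 1998), yet measured correlations can be very small (Ecker et al., 2010). Renart et al. (2010) explained this within the balanced state of van Vreeswijk and Sompolinsky (1996). In a dense network of $N$ binary neurons with weights of order $N^{-1/2}$, inhibition tracks excitation so closely that the mean covariance is of order $1/N$. Tetzlaff et al. (2012) identified negative feedback as the mechanism.

The tracking becomes faster as the network grows, but conduction delays do not shrink. Delayed inhibition is known to cause oscillations (Brunel and Hakim, 1999), and Helias et al. (2013) noted that the growth of the feedback with $N$ can drive a network into them. Grytskyy et al. (2013) mapped binary, Hawkes, and leaky integrate-and-fire (LIF) networks with delays to linear rate models. They separated the covariance into shared-input and echo terms and found the same instability in all three models. Kadmon et al. (2020) optimized the strength of a rank-one delayed feedback in the mean-field theory of a rate network. A recent derivation of linear equivalence at strong coupling concerns independent weights of zero mean (Clark, 2026).

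These studies analyze given architectures around a working point. They leave open whether another connectivity, or a nonlinear state of the same network, could restore the cancellation. This is an instance of the question raised by Grytskyy et al. (2013): which properties of covariances are forced by the recurrent network, and which belong to the chosen model?

Here we show that balanced, strongly coupled networks obeying Dale's law cannot cancel shared input in the presence of a fixed delay. The precise assumptions are given in Sec. 2.2. For sigmoidal gain we also determine, up to constants, the best that any such network can do.

Several of the tools are classical. A dead time gives a lower bound on the variance in linear control (Åström, 1970) and in nonlinear chemical feedback (Lestas et al., 2010). Bounding a variance by a squared response is the principle of fluctuation–response inequalities (Dechant and Sasa, 2020; for non-Markovian jump processes, Zheng and Lu, 2026). Our optimal network is a proportional–integral controller, obtained by detuning the connectivity of balanced amplification (Murphy and Miller, 2009).

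The article proceeds as follows. Section 2 defines the models, states the results, and derives an inequality for the shared input generated within one delay. Section 3 treats binary neurons and Hawkes processes, and Sec. 4 treats LIF neurons. Section 5 turns to spectra and random networks. The appendix contains the nonlinear analysis of the optimal network.

## 2. Population fluctuations in delay-coupled networks

### 2.1. Definition of models

Time is measured in units of $\tau$, which is the mean update interval for binary neurons and the synaptic time constant for spiking neurons. Neuron $i$ has activity $x_i$ and receives the input

$$h_i(t)=b_i+\sum_{j=1}^N J_{ij}\,x_j\big((t-d_{ij})^-\big). \tag{1}$$

For spiking neurons, $x_i$ is the filtered spike train: it decays at unit rate and jumps by $1$ at each spike. The noise sources of different neurons are independent.

*Binary neurons.* Neuron $i$ has a Poisson process $\Pi_i$ of points $(t,z)\in\mathbb R\times[0,1]$ with unit intensity. At each point, $x_i$ is set to $1$ if $z\le\phi(h_i(t))$ and to $0$ otherwise. Here $0\le\phi\le1$.

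*Hawkes processes.* The marks $z$ range over $[0,\infty)$, and a spike is emitted at each point with $z\le\phi(h_i(t))$. Here $\phi\ge0$ grows at most linearly.

In both models the gain $\phi$ is nondecreasing and not constant. We call $\phi(h)=\frac12(1+\tanh h)$ the *sigmoidal* gain; its slope and threshold are absorbed in $J$ and $b$.

*LIF neurons.* The membrane potential obeys

$$\tau_m\dot V_i=-V_i+h_i+\zeta_i,\qquad d\zeta_i=-\zeta_i\,dt+\rho\,dW_i, \tag{2}$$

where $\rho>0$ and the $W_i$ are Brownian motions. On reaching the threshold $\theta$ the neuron spikes, and $V_i$ is clamped to $V_r<\theta$ for a time $\tau_r>0$.

In a *stationary state*, the variables and the noise increments are jointly stationary, and the noise after time $t$ is independent of the complete history $\mathcal F_t$. We assume neither uniqueness nor ergodicity. Expectations are taken at fixed $J$, and $\|\cdot\|_p$ is the $L^p$ norm. We write $r_i$ for the mean rate of events of neuron $i$, which are state changes or spikes.

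### 2.2. Strong coupling and balance

Let $K\ge1$, $\Lambda\ge1$ and $d\ge0$. A network is *strongly coupled* if it satisfies the following three conditions.

- **(S1)** Dale's law holds: there are signs $\varepsilon_j=\pm1$ with $\varepsilon_jJ_{ij}\ge0$ for all $i,j$.
- **(S2)** Each neuron has at most $\Lambda K$ sources and at most $\Lambda K$ targets, and $|J_{ij}|\le\Lambda K^{-1/2}$.
- **(S3)** All delays satisfy $d_{ij}\ge d$. The *fast* synapses, those with $d_{ij}\le 3d/2$, satisfy $\sum_{\rm fast}J_{ij}^2\ge N/\Lambda$.

By (S2), every row sum and column sum of $J_{ij}^2$ is at most $\Lambda^3$.

A stationary state is *balanced* if

$$\frac1N\sum_i\mathbb E\,h_i^2\le\Lambda^2. \tag{3}$$

The excitatory and inhibitory parts of an input may each be of order $\sqrt K$. Condition (3) says that their sum, together with $b_i$, is of order one.

### 2.3. Statement of results

For the summed activity $X=\sum_ix_i$ define

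$$\mathcal V=\frac{\operatorname{Var}X}{N}=\bar a+(N-1)\,\bar c. \tag{4}$$

Here $\bar c$ is the covariance averaged over distinct pairs. The mean single-neuron variance $\bar a$ is bounded under (3). The asynchronous scaling $\bar c=O(1/N)$ therefore means that $\mathcal V$ is bounded.

**Theorem 1.** *Consider binary neurons or Hawkes processes with sigmoidal gain, and let $0\le d\le1$.*

*(a) Every balanced stationary state of a strongly coupled network satisfies*

$$\mathcal V\ge c\,\big(K^{-1/2}+Kd^3\big),$$

*where $c>0$ depends only on $\Lambda$.*

*(b) There are absolute constants $\Lambda_0$ and $C$ with the following property. For every integer $K\ge1$, every $d\in[0,1]$ and every multiple $N$ of $2K$, some network with common delay $d$ is strongly coupled and has a balanced stationary state, both with $\Lambda=\Lambda_0$, in which*

$$\mathcal V\le C\,\big(K^{-1/2}+Kd^3\big).$$

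For the other models, call a binary or Hawkes neuron *unsaturated* if $r_i\ge1/\Lambda$. Call an LIF neuron unsaturated if $r_i\le1/(3\tau_r)$.

**Theorem 2.** *Fix $d>0$, $\Lambda$, and one of the three models. Binary and Hawkes neurons may have different gains from a fixed finite list. LIF networks are required to have the common delay $d$. There are $c>0$ and $K_0$ such that*

$$\mathcal V\ge cK$$

*in every balanced stationary state of a strongly coupled network with $K\ge K_0$, provided that the fast synapses between unsaturated neurons satisfy $\sum J_{ij}^2\ge N/\Lambda$.*

In dense networks, where $K\ge N/\Lambda$, it follows that $\bar c$ stays bounded away from zero as $N\to\infty$. The remaining covariance cannot be confined to selected frequencies.

**Corollary 3.** *Under the assumptions of Theorem 2, let $K\ge N/\Lambda$. For every nonempty open interval $I$ of frequencies, the spectral measure of $X/N$ gives $I$ a mass of at least $c_I>0$. The constant does not depend on $N$, the connectivity, or the state.*

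For random networks the assumption of balance can be dropped, with a weaker conclusion. Take a fixed number of populations, each containing a fixed positive fraction of the neurons. For $i$ in population $\alpha$ and $j$ in population $\beta$, independently let $J_{ij}=j_{\alpha\beta}/\sqrt N$ with probability $p_{\alpha\beta}$, and $J_{ij}=0$ otherwise. These parameters are fixed and obey Dale's law, and not all $p_{\alpha\beta}j_{\alpha\beta}$ vanish. The drive $b_i$ is constant within each population and may depend on $N$ in any way. All delays equal $d_N$.

**Corollary 4.** *Consider binary neurons on these networks. Almost surely, the following holds for every sequence of stationary states whose population-averaged activities stay away from $0$ and $1$. Suppose that either*

*(i) the gain is sigmoidal, $d_N\le1$, and $Nd_N^3\to\infty$; or*

*(ii) $d_N=d>0$ is fixed, each population has a fixed gain with limits $0$ and $1$ at $\mp\infty$, and the mean event rate of each population stays away from $0$.*

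*Then the mean covariances $\bar c_{\alpha\alpha}$ within the populations satisfy $\max_\alpha N\bar c_{\alpha\alpha}\to\infty$.*

Case (ii) includes the hard threshold. The $1/N$ scaling found by Renart et al. (2010) thus fails for every fixed positive delay, unless a population saturates or freezes.

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities fixed in the statement being proved.

### 2.4. Shared input within one delay

We bound the part of the variance that cannot be predicted two delays ahead,

$$\mathcal U=\frac1N\,\big\|X(2d)-\mathbb E[X(2d)\mid\mathcal F_0]\big\|_2^2\le\mathcal V.$$

By stationarity the prediction error grows with the horizon, so

$$\big\|X(t)-\mathbb E[X(t)\mid\mathcal F_0]\big\|_2\le\sqrt{N\mathcal U},\qquad0\le t\le2d. \tag{5}$$

For the rest of this section the neurons are binary or Hawkes, and $d>0$. Both models satisfy the exact equation

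$$dx_i=\big(-x_i+\phi(h_i)\big)\,dt+dM_i,\qquad d\langle M_i\rangle=\nu_i\,dt. \tag{6}$$

The $M_i$ are martingales, and $\nu_i$ is the intensity of events, so that $\mathbb E\nu_i=r_i$. Binary neurons have $\nu_i=x_i(1-\phi(h_i))+(1-x_i)\phi(h_i)$, and Hawkes processes have $\nu_i=\phi(h_i)$. We suppress a possible dependence of $\phi$ on $i$.

On $(0,d]$ all inputs are determined by $\mathcal F_0$. Given $\mathcal F_0$, the neurons therefore evolve independently on this interval. Their deviations from the conditional mean are

$$\eta_k(t)=x_k(t)-\mathbb E[x_k(t)\mid\mathcal F_0]=\int_0^te^{-(t-u)}\,dM_k(u),\qquad0\le t\le d. \tag{7}$$

For $0\le s\le d$ put $t_{ik}=\max(s+d-d_{ik},0)$. Then

$$h_i(d+s)=\mu_i+\xi_i,\qquad\xi_i=\sum_kJ_{ik}\,\eta_k(t_{ik}),$$

where $\mu_i$ is $\mathcal F_0$-measurable. Define

$$\sigma_i^2=\mathbb E[\xi_i^2\mid\mathcal F_0],\qquad\gamma(s)=\frac1N\sum_i\mathbb E\big[\phi(\mu_i+\xi_i)\,\xi_i\big].$$

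If $\xi_i$ were conditionally Gaussian, the $i$-th term would be the mean of $\sigma_i^2\langle\phi'\rangle$, with a slope averaged over fluctuations as in Grytskyy et al. (2013). The following bound needs no such approximation.

**Proposition 5.** *Assume Dale's law, $|J_{ij}|\le J_{\max}$, $d_{ij}\ge d$ and $\mathbb Eh_i^2<\infty$. Let $\bar r=N^{-1}\sum_ir_i$. Then $\gamma\ge0$ and*

$$4J_{\max}^2\,\bar r\,d\;\mathcal U\ \ge\ e^{-4d}\Big(\int_0^d\gamma(s)\,ds\Big)^2. \tag{8}$$

*Proof.* By (6),

$$Y:=\int_0^de^{-(d-s)}\sum_i\phi(h_i(d+s))\,ds=\mathbb E\big[X(2d)-e^{-d}X(d)\mid\mathcal F_d\big].$$

Hence (5) gives $\|Y-\mathbb E[Y\mid\mathcal F_0]\|_2\le2\sqrt{N\mathcal U}$.

We test $Y$ against the unpredicted excess of excitation over inhibition,

$$Z=\sum_k\varepsilon_k\eta_k(d).$$

It satisfies $\mathbb E[Z\mid\mathcal F_0]=0$ and $\mathbb EZ^2\le N\bar rd$.

Condition on $\mathcal F_0$ and on the paths of all neurons other than $k$ on $[0,d]$. Then $\phi(h_i(d+s))$ is a nondecreasing function of the centered variable $\varepsilon_k\eta_k(t_{ik})$. Therefore

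$$q_{ik}:=\varepsilon_k\,\mathbb E\big[\phi(h_i(d+s))\,\eta_k(t_{ik})\big]\ge0.$$

It follows that

$$0\le N\gamma(s)=\sum_{i,k}|J_{ik}|\,q_{ik}\le J_{\max}\sum_{i,k}q_{ik}.$$

By (7) and conditional independence, replacing $\eta_k(t_{ik})$ by $\eta_k(d)$ multiplies $q_{ik}$ by $e^{-(d-t_{ik})}\ge e^{-d}$. Thus

$$J_{\max}\,\mathbb E[YZ]\ge e^{-2d}N\int_0^d\gamma(s)\,ds.$$

The Cauchy–Schwarz inequality gives $\mathbb E[YZ]^2\le4N\mathcal U\cdot N\bar rd$, which proves (8). ∎

Dale's law is what makes all the $q_{ik}$ nonnegative, so that excitatory and inhibitory synapses add in this estimate.

To bound $\gamma$ we need to know that many inputs fluctuate while staying in a bounded range. Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ include a uniform choice of the neuron $i$.

**Lemma 6.** *Assume (S2), (3), $d_{ij}\ge d$ and $\sum_{\rm fast}J_{ik}^2r_k\ge aN$ with $a>0$. There are $c,L>0$ such that, for $3d/4\le s\le d$,*

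$$\bar{\mathbb P}\big(|\mu_i|\le L,\ \ cd\le\sigma_i^2\le L^2\big)\ge c. \tag{9}$$

*The constants depend only on $a$, $\Lambda$, the gains, and an upper bound on $d$.*

*Proof.* From (7),

$$\sigma_i^2=\sum_kJ_{ik}^2\int_0^{t_{ik}}e^{-2(t_{ik}-u)}\,\mathbb E[\nu_k(u)\mid\mathcal F_0]\,du.$$

Fast synapses have $t_{ik}\ge d/4$, so $\bar{\mathbb E}\sigma_i^2\ge ae^{-2d}d/4$. The bounds on row and column sums, the Cauchy–Schwarz inequality and $\nu_k\le C(1+|h_k|)$ give

$$\bar{\mathbb E}\sigma_i^4\le\Lambda^6d^2\,\frac1N\sum_k\mathbb E\nu_k^2\le Cd^2.$$

By the Paley–Zygmund inequality, $\sigma_i^2\ge cd$ with $\bar{\mathbb P}$-probability at least some $c_1>0$. Moreover $\bar{\mathbb E}(\mu_i^2+\sigma_i^2)=\bar{\mathbb E}h_i^2\le\Lambda^2$. For large $L$, the event $\mu_i^2+\sigma_i^2>L^2$ therefore has probability at most $c_1/2$. ∎

We also need the higher cumulants $\kappa_n$ of $\xi_i$ given $\mathcal F_0$. Conditionally, $\eta_k(t)$ is a centered Bernoulli variable or a centered Poisson integral of a function with values in $[0,1]$. In both cases $|\kappa_n|\le C_n\kappa_2$ and $\kappa_4\le\kappa_2$. Cumulants of independent variables add, so

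$$|\kappa_n(\xi_i)|\le C_nJ_{\max}^{n-2}\sigma_i^2,\qquad\mathbb E[\xi_i^4\mid\mathcal F_0]\le3\sigma_i^4+J_{\max}^2\sigma_i^2. \tag{10}$$

## 3. Binary neurons and Hawkes processes

### 3.1. The delay term for sigmoidal gain

We first check the hypothesis of Lemma 6. For the sigmoidal gain,

$$\nu_k\ge\min\big(\phi(h_k),1-\phi(h_k)\big)\ge\tfrac12e^{-2|h_k|}. \tag{11}$$

Hence $r_k\ge\frac12e^{-2\|h_k\|_2}$. By (3), at most $N/(2\Lambda^4)$ neurons have $\|h_k\|_2^2>2\Lambda^6$. Their outgoing synapses contribute at most $N/(2\Lambda)$ to $\sum J_{ik}^2$. Together with (S3), this gives $\sum_{\rm fast}J_{ik}^2r_k\ge cN$.

On the event in (9), inequality (10) gives $\mathbb E[\xi_i^4\mid\mathcal F_0]\le(3L^2+\Lambda^2)\sigma_i^2$. Let $L_1^2=2(3L^2+\Lambda^2)$. Then the range $|\xi_i|\le L_1$ carries at least half of $\sigma_i^2$, and

$$\mathbb E[\phi(\mu_i+\xi_i)\xi_i\mid\mathcal F_0]=\mathbb E\big[(\phi(\mu_i+\xi_i)-\phi(\mu_i))\,\xi_i\mid\mathcal F_0\big]\ge\tfrac12\phi'(L+L_1)\,\sigma_i^2.$$

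Outside that event the left side is nonnegative. Hence $\gamma(s)\ge cd$ on $[3d/4,d]$. Since $\bar r\le1$ and $J_{\max}^2\le\Lambda^2/K$, Proposition 5 yields

$$\mathcal V\ge\mathcal U\ge cKd^3. \tag{12}$$

### 3.2. Short delays

Even without a delay, feedback needs a time of order $K^{-1/2}$ to act. Put $t=1/(5\Lambda^2\sqrt K)$. Among all points of the $\Pi_k$ in $(0,t]\times[0,1]$, let $Z$ be the number with $z<1/2$ minus the number with $z>1/2$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=Nt$.

The Mecke formula states that $\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb EF(y,\Pi\cup\{y\})\,dy$ for a Poisson process of unit intensity (Last and Penrose, 2017, Theorem 4.1). It gives

$$\mathbb E[X(t)Z]=\sum_k\int_0^t\!\int_0^{1/2}\mathbb E\big[X^+(t)-X^-(t)\big]\,dz\,ds.$$

Here the copy $+$ has the extra point $(s,z)$ in $\Pi_k$, and the copy $-$ has the extra point $(s,1-z)$.

The two copies coincide unless $z\le\phi(h_k(s))<1-z$. In that case they differ at time $s$ only by $x_k^+-x_k^-=1$. Condition on any such history, and write $\Delta x_i=x_i^+-x_i^-$ and $\Delta\phi_i=\phi(h_i^+)-\phi(h_i^-)$. For $u\ge s$,

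$$\mathbb E\Delta x_i(u)=e^{-(u-s)}\delta_{ik}+\int_s^ue^{-(u-v)}\,\mathbb E\Delta\phi_i(v)\,dv.$$

Since the copies share all later Poisson points, we also have

$$\mathbb E|\Delta x_i(u)|\le\delta_{ik}+\int_s^u\mathbb E|\Delta\phi_i(v)|\,dv.$$

Let $D(u)=\sum_i\sup_{v\le u}\mathbb E|\Delta x_i(v)|$. From $\phi'\le1/2$ and (S2), we get $\sum_i\mathbb E|\Delta\phi_i(v)|\le GD(v)$ with $G=\Lambda^2\sqrt K/2$. Gronwall's inequality gives $D(u)\le e^{G(u-s)}$. Therefore

$$\sum_i\mathbb E\Delta x_i(t)\ge e^{-t}-(e^{Gt}-1)\ge\tfrac12.$$

We now remove the conditioning and integrate over $z$. By (11), (3) and Jensen's inequality,

$$\mathbb E[X(t)Z]\ge\frac t2\sum_k\mathbb E\min\big(\phi(h_k),1-\phi(h_k)\big)\ge\tfrac14e^{-2\Lambda}Nt.$$

The Cauchy–Schwarz inequality gives $\mathcal V\ge ct\ge cK^{-1/2}$. Together with (12), this proves Theorem 1(a). ∎

### 3.3. A network that attains the bound

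It suffices to treat $N=2K$, because independent copies leave $\mathcal V$ unchanged. Take $K$ excitatory and $K$ inhibitory neurons with common delay $d$. Let $\alpha\le1/4$ be a small absolute constant, to be fixed in the appendix, and put

$$\delta=\max(d,K^{-1/2}),\qquad\lambda=\frac{\alpha}{\delta\sqrt K}\le\alpha.$$

For all $i,j$, including $i=j$, set

$$J_{ij}=\frac1{\sqrt K}\Big(\varepsilon_j-\lambda-\frac{\lambda^2}4\varepsilon_i\Big),\qquad b_i=-\frac12\sum_jJ_{ij}. \tag{13}$$

Each weight has the sign $\varepsilon_j$ and a modulus between $\frac12K^{-1/2}$ and $2K^{-1/2}$. Thus (S1)–(S3) hold for every $\Lambda\ge2$.

At $\lambda=0$, excitation and inhibition cancel exactly. The term $\lambda$ adds negative feedback on the summed activity. The term $\lambda^2$ makes the difference between the two populations integrate the remaining error. In the linear rate description, the population-averaged connectivity has entries of order $\sqrt K$, but both of its eigenvalues equal $-\alpha/(2\delta)$.

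A stationary state exists in both models. For binary neurons, there is a probability bounded below, from any history, that all neurons are set to $0$ and remain there for a time $d$. The Markov process of histories therefore satisfies Doeblin's condition. Hawkes networks have a stationary version whenever the gains are bounded and Lipschitz and the kernels $k$ satisfy $\int(1+t)|k(t)|\,dt<\infty$ (Brémaud and Massoulié, 1996).

In the appendix we prove, for the full nonlinear dynamics, that

$$\mathbb Eh_i^2\le C\delta,\qquad\mathcal V\le CK\delta^3. \tag{14}$$

Since $\delta\le1$ and $K\delta^3\le K^{-1/2}+Kd^3$, this proves Theorem 1(b). ∎

### 3.4. Hard threshold, rectification, and general gains

Under the assumptions of Theorem 2, Lemma 6 applies with $a=\Lambda^{-2}$. We claim that, for large $K$,

$$\mathbb E[\phi(\mu_i+\xi_i)\xi_i\mid\mathcal F_0]\ge c$$

on the event in (9).

Suppose not. Then there is a sequence of conditional laws with $K\to\infty$ along which this expectation tends to zero. Passing to a subsequence, the gain is fixed, $\mu_i\to\mu$, and $\sigma_i\to\sigma>0$. By (10) and the method of moments, $\xi_i$ converges in law to $\sigma G$, where $G$ is standard normal.

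The gain has countably many discontinuities and at most linear growth, and the fourth moments of $\xi_i$ are bounded. The expectations therefore converge to $\mathbb E[\phi(\mu+\sigma G)\,\sigma G]$. This number is positive because $\phi$ is nondecreasing and not constant, which is a contradiction.

Hence $\gamma\ge c$ on $[3d/4,d]$. Also $\bar r\le C$ by (3). Proposition 5 gives

$$\mathcal V\ge\mathcal U\ge cK. \tag{15}$$

This proves Theorem 2 for binary neurons and Hawkes processes. ∎

## 4. Leaky integrate-and-fire neurons

LIF neurons do not satisfy (6). We prove (15) for them by counting spikes in a window shorter than the refractory time.

In this section $\delta=\min(d,\tau_r/4)$. Let $S_i\in\{0,1\}$ be the number of spikes of neuron $i$ in $(d,d+\delta]$, and let $S=\sum_iS_i$. Since $S=X(d+\delta)-X(d)+\int_d^{d+\delta}X\,dt$, inequality (5) gives

$$\big\|S-\mathbb E[S\mid\mathcal F_0]\big\|_2\le(2+\delta)\sqrt{N\mathcal U}. \tag{16}$$

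### 4.1. Sign of the effect of one spike

Let $B_k$ be the event that neuron $k$ is silent on $(0,\delta]$. Let $A_k$ be the event that it spikes in $(0,\delta/2]$. Given $\mathcal F_0$, both depend only on $W_k$. Put

$$Z_k=\varepsilon_k\big(\mathbb P(B_k\mid\mathcal F_0)-1_{B_k}\big),\qquad Z=\sum_kZ_k.$$

Then $\mathbb E[Z\mid\mathcal F_0]=0$ and $\mathbb EZ^2\le N$.

Fix $i\ne k$. Let $S_i^0$ be the value that $S_i$ takes when any spike of $k$ in $(0,\delta]$ is deleted. Given $\mathcal F_0$, it is independent of $W_k$. It equals $S_i$ on $B_k$.

The deleted spike does not affect neuron $i$ before time $d$. From then until the next spike of $i$, its potential is monotone in its input. Therefore $\varepsilon_k(S_i-S_i^0)\ge0$, and

$$\mathbb E[S_iZ_k]=\mathbb E[(S_i-S_i^0)Z_k]=\mathbb E\big[|S_i-S_i^0|\;\mathbb P(B_k\mid\mathcal F_0)\big]\ge0. \tag{17}$$

### 4.2. Size of the effect of one spike

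By the *free potential* we mean the solution of (2) without threshold. Choose a smooth function $\chi\ge0$ supported in $(d+3\delta/4,\,d+\delta)$, with $\chi(t_*)>0$ at some time $t_*$. Scale it so that

$$e=\rho^{-1}(1+\partial_t)(1+\tau_m\partial_t)\chi$$

has unit $L^2$ norm. Then $G=\int e\,dW_i$ is standard normal. It is independent of $\mathcal F_d$ and of the components of the noise orthogonal to $e$. Its contribution to the free potential is $G\chi(t)$.

Suppose that $i$ is not refractory at time $d$. Since $\chi\ge0$, there is a level $T\in[-\infty,\infty)$ such that $S_i^0=1$ exactly when $G\ge T$. This level is determined by $\mathcal F_d$ and the orthogonal components of the noise.

On $A_k$, the spike of $k$ changes the free potential by $J_{ik}$ times a nonnegative postsynaptic potential. On the support of $\chi$, this potential has been developing for a time between $\delta/4$ and $\delta$. It is thus at least $c_0\chi$, for a constant $c_0>0$. Consequently $S_i\ne S_i^0$ whenever $G$ lies in an interval of length $c_0|J_{ik}|$ adjacent to $T$. The interval lies below $T$ if $k$ is excitatory and above $T$ if $k$ is inhibitory.

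Let $H$ be the event that $i$ is not refractory at time $d$ and $|T|\le L$. Given $\mathcal F_0$, it is independent of $W_k$. Integrating over $G$ in (17) gives

$$\begin{aligned}\mathbb E[S_iZ_k]&\ge c_L|J_{ik}|\;\mathbb E\big[1_{A_k\cap H}\,\mathbb P(B_k\mid\mathcal F_0)\big]\\&=c_L|J_{ik}|\;\mathbb E\big[1_{B_k\cap H}\,\mathbb P(A_k\mid\mathcal F_0)\big].\end{aligned}\tag{18}$$

Call the pair $i\ne k$ *good* if both neurons are unsaturated and both satisfy $\mathbb Eh^2\le8\Lambda^6$. We bound the last expectation from below for good pairs.

Let $\Omega$ be the event that $k$ is silent on $(-\tau_r,\delta]$ and $i$ is silent on $(d-\tau_r,d+\delta]$. Then

$$\mathbb P(\Omega)\ge1-(r_i+r_k)(\tau_r+\delta)\ge\tfrac16.$$

On $\Omega$ the event $B_k$ holds, neuron $i$ is not refractory at time $d$, and

$$G<T\le G+\frac{\theta-V_i(t_*)}{\chi(t_*)}. \tag{19}$$

On $\Omega$, neuron $k$ is also not refractory at time $0$. Its free potential at time $\delta/2$ has the form $g+\Gamma$. Here $g$ is $\mathcal F_0$-measurable, and $\Gamma$ is a centered Gaussian of fixed positive variance, independent of $\mathcal F_0$. Thus, on $\Omega$,

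$$\mathbb P(A_k\mid\mathcal F_0)\ge\mathbb P(\Gamma\ge\theta-g\mid\mathcal F_0),\qquad g=V_k(\delta/2)-\Gamma. \tag{20}$$

Finally, every stationary potential satisfies

$$V_j(t)\ge-|V_r|-\frac1{\tau_m}\int_{-\infty}^te^{-(t-u)/\tau_m}\,|h_j(u)+\zeta_j(u)|\,du.$$

The negative parts of $V_i$ and $V_k$ therefore have bounded means for good pairs. So, outside an event of probability $1/12$, the four quantities $|G|$, $|\Gamma|$, $-V_i(t_*)$ and $-V_k(\delta/2)$ are below a constant.

On the rest of $\Omega$, (19) shows that $H$ holds for a suitable fixed $L$, and (20) shows that $\mathbb P(A_k\mid\mathcal F_0)\ge c$. By (18),

$$\mathbb E[S_iZ_k]\ge c|J_{ik}|\qquad\text{for every good pair.} \tag{21}$$

### 4.3. Summation over synapses

By (3), at most $N/(8\Lambda^4)$ neurons have $\mathbb Eh^2>8\Lambda^6$. Their rows and columns contribute at most $N/(4\Lambda)$ to $\sum J_{ik}^2$. For $K\ge4\Lambda^3$, the diagonal also contributes at most $N/(4\Lambda)$. Hence $\sum_{\rm good}J_{ik}^2\ge N/(2\Lambda)$, and (S2) gives

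$$\sum_{\rm good}|J_{ik}|\ge\frac{N\sqrt K}{2\Lambda^2}.$$

We use (21) for good pairs, (17) for the other distinct pairs, and $\mathbb E[S_kZ_k]\ge-1$ on the diagonal. This gives $\mathbb E[SZ]\ge cN\sqrt K-N$. For large $K$, the Cauchy–Schwarz inequality and (16) yield (15). The proof of Theorem 2 is complete. ∎

## 5. Dense networks

### 5.1. Spectrum of the population activity

The proof of Corollary 3 is a uniform version of the classical fact that a process with a spectral gap is perfectly predictable.

Let $m=X/N$, and let $P$ be the spectral measure of $m-\mathbb Em$. For binary and Hawkes neurons, (6) and (3) give

$$\operatorname{Var}m\le C,\qquad\mathbb E|m(t)-m(0)|^2\le Ct\quad(0\le t\le1).$$

For LIF neurons the same bounds follow from the refractory time. The measures $P$ of all admissible states are therefore uniformly bounded and tight.

Let $Z$ be $m(2d)-\mathbb E[m(2d)\mid\mathcal F_0]$, normalized to unit variance, and put $R(t)=\mathbb E[Zm(t)]$. Then $R(t)=0$ for $t\le0$. By (15), $R(2d)=\sqrt{\mathcal U/N}\ge c$. The spectral representation gives

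$$R(t)=\int e^{i\omega t}z(\omega)\,P(d\omega),\qquad\int|z|^2\,dP\le1.$$

Suppose that $P(I)\to0$ along a sequence of admissible states. By the Cauchy–Schwarz inequality, the complex measures $zP$ are bounded and tight in total variation, and their variation on $I$ tends to zero. A subsequence converges weakly to a measure $\pi$ that vanishes on $I$. Its transform $\hat\pi(t)=\int e^{i\omega t}\pi(d\omega)$ vanishes for $t\le0$ and satisfies $\hat\pi(2d)\ge c$.

The function $w\mapsto\int(\omega-w)^{-1}\pi(d\omega)$ is analytic on the connected set $\mathbb C\setminus(\mathbb R\setminus I)$. On the upper half-plane it is a Laplace transform of $\hat\pi|_{t\le0}$, so it vanishes there. It then vanishes on the lower half-plane as well, where it is a Laplace transform of $\hat\pi|_{t\ge0}$. This contradicts $\hat\pi(2d)\ge c$. ∎

### 5.2. Random connectivity

To prove Corollary 4, write $J=\bar J+\tilde J$, where $\bar J$ is the mean over realizations. The entries of $\sqrt N\tilde J$ are independent, centered and bounded. Hence $\|\tilde J\|\le C$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). Almost surely this bound holds for all large $N$.

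Choose populations $\alpha,\beta$ with $p_{\alpha\beta}j_{\alpha\beta}\neq0$. For subsets $A$ of $\alpha$ and $B$ of $\beta$ whose sizes are proportional to $N$, the norm bound gives $|\sum_{i\in A,j\in B}J_{ij}|\ge cN^{3/2}-CN$. Therefore

$$\sum_{i\in A,\,j\in B}J_{ij}^2\ge cN. \tag{22}$$

In particular, the network is strongly coupled with $K=N$. In case (ii), each population contains a positive fraction of unsaturated neurons for a suitable $\Lambda$, because $r_i\le1$. So (22) also supplies the additional hypothesis of Theorem 2.

Suppose that $\max_\alpha N\bar c_{\alpha\alpha}$ is bounded above along a subsequence. Then the population sums $X_\alpha$ satisfy $\operatorname{Var}X_\alpha\le CN$, so $\mathcal V\le C$.

We show that these states are balanced. For $i$ in population $\alpha$, write $h_i=H_\alpha+(\tilde Jx)_i$, where $H_\alpha$ collects the drive and the input through $\bar J$. Then

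$$\operatorname{Var}H_\alpha\le C,\qquad\frac1N\sum_i(\tilde Jx)_i^2\le C.$$

If $\mathbb EH_\alpha$ tended to $+\infty$ or $-\infty$ along a further subsequence, the population average of $\mathbb Ex_i=\mathbb E\phi(h_i)$ would tend to $1$ or $0$. This is excluded by assumption, so (3) holds.

Theorem 1 in case (i), or Theorem 2 in case (ii), now gives $\mathcal V\to\infty$. This is a contradiction. ∎

## 6. Discussion

The limit on decorrelation has the same origin in all three models. During one delay the neurons fluctuate independently. Strong synapses of consistent sign turn these fluctuations into shared input, and the network responds before a correction can travel through a second synapse. For sigmoidal gain in a dense network, the unpredicted shared input has size $(d/\tau)^{1/2}$ and acts for a time $d/\tau$. This accounts for a mean covariance of order $(d/\tau)^3$, and Theorem 1 shows that no rewiring within the class improves on it.

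The result separates two time scales. In the linear theory, a population eigenvalue of order $-\sqrt K$ becomes unstable at $d/\tau\sim K^{-1/2}$. That limit belongs to a particular architecture: the network (13) has $\mathcal V\to0$ throughout the larger range $d/\tau\ll K^{-1/3}$. For $d/\tau\gg K^{-1/3}$, every balanced, strongly coupled network with sigmoidal gain has $\mathcal V\to\infty$. At fixed delay and connection probability, the noise of the population average therefore does not vanish as more neurons are pooled.

Dale's law cannot be omitted. Let $K$ sigmoidal neurons receive no input, and let $u=K^{-1/2}\sum_j(x_j-\frac12)$ be their summed output. Give the input $u$ to $K$ further neurons and the input $-u$ to $K$ others. This network satisfies (S2), (S3) and (3). But $\sum_i\phi(h_i)$ is constant, so (6) gives $\mathcal V\le1/2$ at any delay.

The results have several limitations. The exponent $3$ is shown to be sharp only for sigmoidal gain. The network that attains it is tuned rather than random. For unbalanced random networks we exclude the $1/N$ scaling but do not determine the size of the covariance. Finally, the constants are not optimized, so the theorems are compatible with small correlations in finite networks with short delays.

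## 7. Appendix: stationary variance of the optimal network

We prove (14). The constants $C$ do not depend on $K$ or $d$. Until $\alpha$ is fixed, they do not depend on $\alpha$ either.

### 7.1. Reduction to two variables

Put

$$u=\frac1{\sqrt K}\sum_j\varepsilon_jx_j,\qquad y=\frac\lambda{\sqrt K}\sum_j\Big(x_j-\frac12\Big),\qquad p=u-y,\qquad q=\frac{\lambda y}4.$$

By (13), neuron $i$ receives the input $p-\varepsilon_iq$ one delay later. Define

$$f=\frac{\tanh(p+q)+\tanh(p-q)}2=\frac{\sinh2p}{\cosh2p+\cosh2q},$$

$$g=\frac{\tanh(p+q)-\tanh(p-q)}{2\lambda}=\frac{\sinh2q}{\lambda(\cosh2p+\cosh2q)}.$$

Let $v=(u,p)$, $B(v)=(g,f+g)$ and $\kappa=\lambda\sqrt K=\alpha/\delta$. Summing (6) gives the exact equation

$$dv_t=-\big(v_t+\kappa B(v_{t-d})\big)\,dt+dM_t. \tag{23}$$

The martingale $M$ has jumps of norm at most $2K^{-1/2}$, which occur at a total rate of at most $2K$. All stationary moments are finite, because each $x_j$ is bounded or is dominated by a shot noise of unit rate.

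### 7.2. Dissipation

Let $Q=v\cdot B=pf+yg+2pg$ and $w=(1+|v|^2)^{1/2}$. We claim that

$$|B|^2\le4Q,\qquad|B|\le4|v|,\qquad|v|^2\le Cw^2Q. \tag{24}$$

By the mean value theorem, $0\le f/p\le1$ and $0\le g/y\le1/4$, where the ratios are extended by continuity.

If $|p|\le|y|/4$, then $2|pg|\le yg/2$. Otherwise $|p|\ge|q|$. Since $\sinh(2s)/s$ increases with $|s|$, we then have $g/y\le f/(4p)$, and hence $(2pg)^2\le pf\cdot yg$. In both cases

$$Q\ge\tfrac12(pf+yg).$$

It follows that $|B|^2\le3g^2+2f^2\le2(pf+yg)\le4Q$. Since $Q\le|v||B|$, the second claim follows as well.

For the third claim, first let $|p|+|q|\le1$. Then $f/p$ and $4g/y$ are at least $\cosh^{-2}(1)$, so $Q\ge c|v|^2$. If instead $|p|+|q|>1$, we use $yg\ge\lambda qg$ to obtain

$$pf+yg\ge\tfrac12\big[(p+q)\tanh(p+q)+(p-q)\tanh(p-q)\big]\ge\tfrac12\tanh1.$$

Thus $Q\ge c\min(|v|^2,1)$, which completes the proof of (24).

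### 7.3. Stationary moments with delay

Write $B_t=B(v_t)$ and $\mathcal W=\mathbb E[w^2Q]$. By (24),

$$\|wB\|_2\le2\mathcal W^{1/2},\qquad\|B\|_4\le3\mathcal W^{1/4}. \tag{25}$$

Apply Itô's formula to $\Phi=w^4/4$. Its gradient is $w^2v$, and its Hessian has norm at most $3w^2$. The jumps contribute at most $Cw^2$ per unit time. Stationarity gives

$$\mathbb E[w^2|v|^2]+\kappa\,\mathbb E[\nabla\Phi(v_d)\cdot B_0]\le C\,\mathbb Ew^2.$$

Using $w^2|v|^2=w^4-w^2$ and Young's inequality, we obtain

$$\mathbb E[\nabla\Phi(v_d)\cdot B_0]+\frac\delta{2\alpha}\mathbb Ew^4\le\frac{C\delta}\alpha. \tag{26}$$

Next we remove the delay from the first term. By (23), $v_d=e^{-d}v_0+\Delta$, where

$$\Delta=-\kappa\int_0^de^{-(d-s)}B_{s-d}\,ds+\int_0^de^{-(d-s)}\,dM_s.$$

The stochastic integral has second moment at most $8d$ conditionally on $\mathcal F_0$. Its fourth moment is at most $C(d^2+d/K)\le C\delta^2$. Since $\kappa d\le\alpha$, (25) gives

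$$\|\Delta\|_4\le3\alpha\mathcal W^{1/4}+C\delta^{1/2}. \tag{27}$$

For $-d\le s\le0$, the increment $\Delta'=v_0-e^sv_s$ obeys the same bound, and $w_0\le w_s+|\Delta'|$. Hence

$$\|w_0B_s\|_2\le\|wB\|_2+\|\Delta'\|_4\|B\|_4\le C(\mathcal W^{1/2}+\delta).$$

Inserting this in the formula for $\Delta$, and using $\delta\le1\le w$, gives

$$\|w_0\Delta\|_2\le C\alpha\mathcal W^{1/2}+C\delta^{1/2}\|w\|_2. \tag{28}$$

Since $d\le1$, we have $\nabla\Phi(e^{-d}v_0)\cdot B_0\ge e^{-3}w_0^2\,Q(v_0)$. The bound on the Hessian gives

$$|\nabla\Phi(v_d)-\nabla\Phi(e^{-d}v_0)|\le C(w_0^2+|\Delta|^2)|\Delta|.$$

By Hölder's inequality, (25), (27), (28) and Young's inequality,

$$\begin{aligned}e^{-3}\mathcal W-\mathbb E[\nabla\Phi(v_d)\cdot B_0]&\le C\big(\|w_0\Delta\|_2\|wB\|_2+\|\Delta\|_4^3\|B\|_4\big)\\&\le C\big(\alpha\mathcal W+\delta^{1/2}\|w\|_2\mathcal W^{1/2}+\delta^{3/2}\mathcal W^{1/4}\big)\\&\le\big(C_1\alpha+\tfrac14e^{-3}\big)\mathcal W+C\delta\,\mathbb Ew^2.\end{aligned}$$

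Fix $\alpha\le1/4$ so that $C_1\alpha\le e^{-3}/4$. Adding (26) yields

$$\tfrac12e^{-3}\mathcal W\le\frac{C\delta}\alpha+\delta\,\mathbb E\Big[Cw^2-\frac{w^4}{2\alpha}\Big]\le C\delta.$$

By (24), $\mathbb E|v|^2\le C\delta$. Each input is a delayed value of $p\mp q$, so $\mathbb Eh_i^2\le C\delta$. Finally, $X=K+(K\delta/\alpha)\,y$, and therefore

$$\mathcal V\le\frac{K\delta^2}{2\alpha^2}\,\mathbb Ey^2\le CK\delta^3.$$

This proves (14). ∎
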